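# Quantum channel tomography: optimal bounds from worst case to average case, at every confidence level

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Oufkir [CO26] determined how many queries are needed to learn a channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Their result covers the diamond norm and the Choi trace norm at success probability $2/3$.

We determine the query complexity for every failure probability $\delta$, and for the whole scale of distances between these two norms. In this scale the error is maximized over inputs of min-entropy at least $\log k$, and is measured in trace norm or in Bures distance. With $\alpha=rd_2-d_1$, our bounds include the following.

- At constant $\delta$, the trace norm complexity is $\Theta\big(rd_1d_2(1/\varepsilon+\min\{1,\alpha/k,\alpha^2d_2^2/k^2\}/\varepsilon^2)\big)$. The two theorems of [CO26] are the endpoints $k=1$ and $k=d_1$.
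- In Choi trace norm, high confidence can cost an extra logarithm. For $d_2=2$ and $\alpha=0$, the complexity is $\Theta\big((d_1^2+\log(1/\delta)\log\min\{d_1,1/\varepsilon\})/\varepsilon\big)$.

Parallel algorithms attain all the bounds, and the lower bounds hold against sequential ones.

## 1 Introduction

In *quantum channel tomography*, an algorithm queries an unknown channel $\mathcal E$ and must output a description of it that is $\varepsilon$-accurate with probability at least $1-\delta$. Whether the cost has *Heisenberg scaling* $1/\varepsilon$ or *classical scaling* $1/\varepsilon^2$ depends on the dilation rate $\tau=rd_2/d_1\ge1$ of [CGO+26], or equivalently on $\alpha=rd_2-d_1$. For $\delta=1/3$, [CO26] gives the following picture.

- In diamond norm the complexity is $\Theta(rd_1d_2/\varepsilon)$ if $\alpha=0$, and $\Theta(rd_1d_2/\varepsilon^2)$ if $\alpha>0$.
- In Choi trace norm it is $\Theta(d_1^2/\varepsilon+\min\{\alpha d_1,\alpha^2d_2^2\}/\varepsilon^2)$.

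Schmidhuber and Harrow [SH26] have since found the optimal dependence on $\delta$ in diamond norm. To our knowledge, the dependence on $\delta$ in Choi trace norm was open for general channels, as was the complexity between the two norms.

**Question 1.1.** What is the query complexity at each level between the worst case and the average case, and how does it depend on the failure probability?

### 1.1 Our results

Fix an integer $1\le k\le d_1$. Call a pure state $\psi$ of the input and a reference *$k$-spread* if its input marginal is at most $I/k$. The *$k$-spread trace norm distance* and the *$k$-spread Bures distance* are

$$\max_\psi\|(\mathcal E\otimes\mathcal I)(\psi)-(\mathcal F\otimes\mathcal I)(\psi)\|_1,\qquad \max_\psi d_{\rm Bures}\big((\mathcal E\otimes\mathcal I)(\psi),(\mathcal F\otimes\mathcal I)(\psi)\big).$$

The maxima are over $k$-spread states, and $d_{\rm Bures}(\rho,\sigma)^2=2-2\|\sqrt\rho\sqrt\sigma\|_1$. The first distance is the diamond norm for $k=1$ and the Choi trace norm for $k=d_1$.

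Set $b=\min\{d_2,\sqrt k\}$ for the trace norm and $b=\sqrt k$ for the Bures distance. Define

$$p=\min\Big\{1,\frac\alpha k\Big\},\qquad q=\min\Big\{1,\frac{\alpha b^2}k\Big\},\qquad 
h=\begin{cases}\dfrac b\varepsilon\log\Big(e\min\Big\{\dfrac k{b^2},\dfrac1{b\varepsilon}\Big\}\Big),& b\varepsilon<1,\\[2mm] 1/\varepsilon^2,& b\varepsilon\ge1.\end{cases}$$

We always assume $d_2\ge2$, $d_1/d_2\le r\le d_1d_2$, $0<\delta\le1/3$ and $0<\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0>0$ and all hidden constants are universal.

**Theorem 1.2** (Theorems 3.3 and 6.1 restated). *For either $k$-spread distance, tomography to error $\varepsilon$ with failure probability $\delta$ has query complexity*

$$\Theta\left(rd_1d_2\Big(\frac1\varepsilon+\frac{pq}{\varepsilon^2}\Big)+\frac{d_1\log(1/\delta)}{k}\Big(h+\frac q{\varepsilon^2}\Big)\right).\tag{1}$$

Since $h\le k/\varepsilon$ and $q/k\le pq$, the first term dominates whenever $\delta\ge e^{-rd_2}$.

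**Corollary 1.3** (Constant confidence). *For $\delta=1/3$, the query complexities in $k$-spread trace norm and $k$-spread Bures distance are, respectively,*

$$\Theta\Big(\frac{rd_1d_2}\varepsilon+\frac{rd_1d_2}{\varepsilon^2}\min\Big\{1,\frac\alpha k,\frac{\alpha^2d_2^2}{k^2}\Big\}\Big),\qquad \Theta\Big(\frac{rd_1d_2}\varepsilon+\frac{rd_1d_2}{\varepsilon^2}\min\Big\{1,\frac\alpha k\Big\}\Big).$$

Thus the transition to classical scaling takes place over the window $0\le\alpha\le k$. This is why it is abrupt in diamond norm and gradual in Choi trace norm.

**Corollary 1.4** (Choi trace norm, every confidence level). *With $h$ evaluated at $k=d_1$, the query complexity in Choi trace norm is*

$$\Theta\left(\frac{rd_1d_2}\varepsilon+\frac{\min\{\alpha d_1,\alpha^2d_2^2\}}{\varepsilon^2}+\log\frac1\delta\cdot\Big(h+\frac{\min\{1,\alpha d_2^2/d_1\}}{\varepsilon^2}\Big)\right).$$

For example, take $d_2=2$, $\alpha=1$, $\varepsilon=1/d_1$ and $\log(1/\delta)=d_1^2/\log d_1$. The optimum is then $\Theta(d_1^3)$. The best bound obtainable by repeating the algorithm of [CO26], by diamond norm tomography, or by Choi state tomography is $O(d_1^4)$.

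| Distance | $pq$ | $q$ | $h$ when $b\varepsilon<1$ |
|---|---|---|---|
| Diamond norm | $\mathbb 1_{\alpha>0}$ | $\mathbb 1_{\alpha>0}$ | $1/\varepsilon$ |
| Choi trace norm, $d_2^2\le d_1$ | $\min\{1,\frac\alpha{d_1},\frac{\alpha^2d_2^2}{d_1^2}\}$ | $\min\{1,\frac{\alpha d_2^2}{d_1}\}$ | $\frac{d_2}\varepsilon\log(e\min\{\frac{d_1}{d_2^2},\frac1{d_2\varepsilon}\})$ |
| Choi Bures distance | $\min\{1,\frac\alpha{d_1}\}$ | $\mathbb 1_{\alpha>0}$ | $\sqrt{d_1}/\varepsilon$ |

*Table 1: The parameters of (1) at the endpoints. The first row is known [CO26, SH26]. The second was known for constant $\delta$ [CO26].*

### 1.2 Overview of techniques

**Upper bound.** Following [CO26], we estimate a Stinespring isometry $V$ and split the error into parts inside and outside the image of $V$. That paper bounds the mean squared Frobenius norm of each part. We need exponential tail bounds on their singular values at many scales at once.

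Our probe is a product of determinants, one for each scale. After a Cayley transform, the error becomes a matrix $A$ with $\operatorname{Re}A\succeq0$ and density proportional to $\prod_\ell|\det(\theta_\ell+A)|^{-2t_\ell}$. Shrinking $A$ along its large singular directions increases this density by far more than it decreases volume. The tail bound follows.

**Lower bound.** The amplitudes of an $n$-query algorithm are homogeneous polynomials of degree $n$ in $V$. We construct a holomorphic disc of matrices whose center is $\rho V_0$ and whose boundary consists of isometries far from $V_0$. The maximum principle then gives $\rho^{2n}(1-\delta)\le\delta$. On the boundary, the eigenphases of the perturbation decay like $1,\frac12,\frac13,\dots$, and their sum produces the logarithm in $h$.

To pass from isometries to channels we prove one separation lemma, valid for every $k$ and both distances. It also extends the packing of [CO26] to every $k$.

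### 1.3 Related work

**Unitary and isometry tomography.** The optimal $\Theta(d^2/\varepsilon)$ bound for unitaries is due to [HKOT23], and [HLY26] attained it in parallel. We use the covariant estimators of [YRC20, YMM26]. Antisymmetric and determinantal weights appear in [HLY26] and [SH26]. The latter takes a Slater determinant defined by one polynomial and proves optimal diamond norm bounds for all $\delta$ (see also [YOPG26]). Our densities are multiscale variants of those in Hua-type integrals [Hua63, Ner02]. Multiplying windows at different scales is a classical device in Fourier analysis [Ing34].

**Quantum channel tomography.** Diamond norm upper bounds appear in [MB26, CGO+26], and the results of [SH26] extend to channels of bounded Kraus rank. We claim no novelty for the diamond norm case of Theorem 1.2. Choi state tomography costs $O((rd_1d_2+\log(1/\delta))/\varepsilon^2)$ queries [PSTW26]. The $k$-spread trace norm is an instance of the restricted diamond distance studied in [HH26].

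**Lower bound methods.** The use of a fixed reference block, and the Weyl twirl in Lemma 5.1, come from [CO26]. Section 4 is a complex-analytic form of the polynomial method [BBC+01]. Averaging over random phases against algorithms without inverse queries was used in [TW25] and [CO26].

### 1.4 Discussion

Adaptivity saves at most a constant factor, for every $k$ and $\delta$. The two distances differ near the boundary: for $d_2=2$, $\alpha=1$, $k=d_1$ and $\delta=1/3$, the classical term is $1/\varepsilon^2$ in trace norm and $d_1/\varepsilon^2$ in Bures distance.

We do not study gate complexity. It would be interesting to implement our probe using the transform of [SH26], and to treat input families with non-flat spectra.

## 2 Preliminaries

### 2.1 Notation

Write $d=d_1$, $D=rd_2$ and $L=\log(4/\delta)$. Logarithms are natural, and $\gtrsim$ hides a universal constant. The singular values of $X$, in decreasing order, are $s_i(X)$, and $\operatorname{Re}X=(X+X^\dagger)/2$. Identity factors are often omitted.

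An isometry $V:\mathbb C^d\to\mathcal H_{\rm B}\otimes\mathcal H_{\rm anc}\cong\mathbb C^{d_2}\otimes\mathbb C^r$ defines the channel $\mathcal E_V=\operatorname{tr}_{\rm anc}(V\cdot V^\dagger)$. We write $\operatorname{dist}$ for either $k$-spread distance. Both are metrics and are nonincreasing in $k$. The trace norm distance is at most twice the Bures distance.

The definitions give

$$1\le b\le\sqrt k,\qquad \sqrt{pq}=\min\Big\{1,\sqrt{\frac\alpha k},\frac{\alpha b}k\Big\},\qquad \frac1\varepsilon\le\min\Big\{\frac1{\varepsilon^2},\frac b\varepsilon\Big\}\le h\le\min\Big\{\frac1{\varepsilon^2},\frac k\varepsilon\Big\}.\tag{2}$$

### 2.2 Testers and Schur–Weyl duality

An event in a sequential $n$-query algorithm is described by a positive semidefinite tester operator [CDP09]. Applying its square root to the $n$-th tensor power of the vectorization of $V$ gives the following.

**Fact 2.1.** *The probability of the event on the channel $\mathcal E_V$ is $\|\Psi(V)\|^2$, where $\Psi$ is a vector-valued homogeneous polynomial of degree $n$ in the entries of $V$.*

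**Fact 2.2** (Dilation reduction; [CGO+26, Section 3], [GMZ+25, YNU+25]). *With $n$ parallel queries to $\mathcal E_V$ one can simulate $n$ parallel queries to $(I_{\rm B}\otimes U)V$, where $U$ is Haar random.*

Let $\chi_\lambda(M)$ be the Schur polynomial in the eigenvalues of $M$. For a function $f$ of $d\times d$ matrices, put $\|f\|^2=\mathbb E|f(V^\dagger\widehat V)|^2$, where $\widehat V$ is a Haar isometry.

**Fact 2.3** (Covariant estimator; [YMM26], [CO26, Section 3.3]). *Let $f\ne0$ be a real linear combination of the $\chi_\lambda$ with $\lambda\vdash_d m$. Then $m$ parallel queries to $V$ yield an isometry $\widehat V$ with density $|f(V^\dagger\widehat V)|^2/\|f\|^2$ relative to Haar measure.*

To see this, let $\mathcal Q^d_\lambda$ be the irreducible representations of the unitary group, and let $(v_\lambda)$ be a real unit vector. Prepare $\bigoplus_\lambda v_\lambda(\dim\mathcal Q_\lambda^d)^{-1/2}|I_\lambda\rangle\!\rangle$, apply $V^{\otimes m}$, and measure with the vectors $\bigoplus_\lambda(\dim\mathcal Q^D_\lambda)^{1/2}|\widehat V_\lambda\rangle\!\rangle$. The amplitude is $\sum_\lambda v_\lambda(\dim\mathcal Q_\lambda^D/\dim\mathcal Q_\lambda^d)^{1/2}\chi_\lambda(V^\dagger\widehat V)$, up to conjugation. This works for every $D\ge d$.

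### 2.3 Lower bounds at constant confidence

**Fact 2.4** ([CO26, Corollary 1.5], [CGO+26]). *Choi trace norm tomography with success probability $2/3$ needs $\Omega(dD/\varepsilon)$ queries. If $\alpha\ge d/3$, it needs $\Omega(dD/\varepsilon^2)$.*

**Fact 2.5** ([CO26, Lemmas 5.1 and 5.7, Theorem 5.4, proof of Theorem 6.1]). *Let $0<\alpha<d/3$, $d'=\lfloor d/2\rfloor$ and $0<\eta\le1/(4\sqrt e)$. There is an isometry $F$ on $\mathbb C^{d-d'}$ with $\operatorname{tr}_{\rm B}FF^\dagger\succeq\frac{d_2}8I$, and a finite set $\mathcal N$ of rank-$d'$ projectors below $\Pi=I-FF^\dagger$, such that:*

1. *$\operatorname{tr}_{\rm B}(\Pi-P)\preceq450(\alpha/r+1/d_2)I$ for all $P\in\mathcal N$;*
2. *$\|(\Pi-P)Q\|_1\ge\alpha\eta/5$ for distinct $P,Q\in\mathcal N$;*
3. *identifying $P$ with probability $2/3$, for every isometry $(F\ \ W)$ with $WW^\dagger=P\in\mathcal N$, needs $\Omega(dD/\eta^2)$ queries to that isometry.*

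## 3 Query upper bound

### 3.1 Multiscale error bounds for isometry tomography

**Lemma 3.1.** *Let $1\le d\le D$ and $0<\vartheta_0\le\dots\le\vartheta_J\le2$. Let $t_0=48D$, and let $t_1,\dots,t_J,t_*$ be nonnegative integers. There is an algorithm that makes*

$$O\Big(\frac{dD+L}{\vartheta_0}+d\sum_{\ell=1}^J\frac{t_\ell}{\vartheta_\ell}+dt_*\Big)$$

*parallel queries to an isometry $V:\mathbb C^d\to\mathbb C^D$ and outputs an isometry $\widehat V$ with the following property. With probability at least $1-\delta$, some phase multiple of $\widehat V$ equals $V+V\Delta_{\rm in}+\Delta_{\rm out}$, where $V^\dagger\Delta_{\rm out}=0$ and*

$$\sum_{\ell=0}^Jt_\ell\,\#\{i:s_i(\Delta_{\rm in})>\vartheta_\ell\}+t_*\sum_{i:\,s_i(\Delta_{\rm out})^2>2\vartheta_0}s_i(\Delta_{\rm out})^2\le5L.\tag{3}$$

In particular, $O(dD/\varepsilon)$ queries give $\|\Delta_{\rm in}\|_{\rm op}\le\varepsilon$ with constant probability, for every $D\ge d$. The proof is in Section 3.3.

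### 3.2 Channel tomography

**Lemma 3.2.** *There is a seminorm $\|\cdot\|_*$ such that $\operatorname{dist}(\mathcal E_V,\mathcal E_{V'})\le2\|V-V'\|_*$ and*

$$\|\Delta\|_*\le\min\Big\{\|\Delta\|_{\rm op},\ \frac{\|\Delta\|_{\rm F}}{\sqrt k},\ \frac{b\|\Delta\|_1}k\Big\}.$$

*Proof.* For the Bures distance take $\|\Delta\|_*=\sup_\psi\|\Delta\psi\|$, over $k$-spread $\psi$. For the trace norm take $\|\Delta\|_*=\sup_{\psi,W}\|\operatorname{tr}_{\rm anc}|\Delta\psi\rangle\langle W\psi|\|_1$, where $W$ ranges over isometries. The distance bound follows from Uhlmann's theorem in the first case. In the second it follows from $V\psi V^\dagger-V'\psi V'^\dagger=\Delta\psi V^\dagger+V'\psi\Delta^\dagger$ with $\Delta=V-V'$.

We have $\|\Delta\psi\|\le\min\{\|\Delta\|_{\rm op},\|\Delta\|_{\rm F}/\sqrt k\}$. This proves the first two bounds, and the third when $b=\sqrt k$.

It remains to treat the trace norm with $b=d_2$. By the triangle inequality, we may take $\Delta=|u\rangle\langle x|$ with unit vectors $u,x$. The support projector $\Pi_0$ of $\operatorname{tr}_{\rm B}|u\rangle\langle u|$ has rank at most $d_2$. Replacing $W\psi$ by $(I_{\rm B}\otimes\Pi_0)W\psi$ leaves the partial trace unchanged. This vector has norm at most $d_2/\sqrt k$, while $\|\Delta\psi\|\le1/\sqrt k$. ∎

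**Theorem 3.3.** *The number of queries in (1) suffices, and the queries can be made in parallel.*

*Proof.* Put $\phi(x)=\min\{x^2,bx\}/k$. Let $J\ge1$ be the least integer with $2^J\varepsilon\ge2$ or $\phi(2^J)>1$. Minimality gives $2^J\le4\min\{1/\varepsilon,k/b\}$. Apply Lemma 3.1 with

$$\vartheta_0=\min\Big\{\varepsilon,\frac{\varepsilon^2}{pq}\Big\},\qquad t_*=\Big\lceil\frac{5Lq}{k\varepsilon^2}\Big\rceil,\qquad \vartheta_\ell=2^{\ell-1}\varepsilon,\quad t_\ell=\lceil5L\phi(2^\ell)\rceil\quad(1\le\ell\le J),$$

where $\vartheta_0=\varepsilon$ if $\alpha=0$.

*Number of queries.* By (2), the terms $(dD+L)/\vartheta_0$ and $dt_*$ are within (1). Also,

$$d\sum_{\ell=1}^J\frac{t_\ell}{\vartheta_\ell}\le\frac{2d}\varepsilon+\frac{10dL}{k\varepsilon}\sum_{\ell=1}^J\min\{2^\ell,b\}.$$

The last sum is always at most $8/\varepsilon$. When $b\varepsilon<1$, it is also $O\big(b\log(e\min\{k/b^2,1/(b\varepsilon)\})\big)$. In both cases it is $O(\varepsilon h)$.

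*In-image error.* Assume (3), and write $s_i=s_i(\Delta_{\rm in})\le2$. If some $s_i$ exceeded $2^J\varepsilon$, then $\phi(2^J)>1$, so $t_J>5L$, contradicting (3). Hence each $s_i>\varepsilon$ lies in some interval $(\vartheta_\ell,2\vartheta_\ell]$ with $1\le\ell\le J$. It contributes at least $5L\phi(s_i/\varepsilon)$ to (3). Therefore

$$\sum_{\varepsilon<s_i\le b\varepsilon}s_i^2\le k\varepsilon^2,\qquad\sum_{s_i>b\varepsilon}s_i\le\frac{k\varepsilon}b.$$

Split the singular value decomposition at $\varepsilon$ and at $b\varepsilon$. The three bounds of Lemma 3.2 give $\|V\Delta_{\rm in}\|_*\le3\varepsilon$.

*Out-of-image error.* The rank of $\Delta_{\rm out}$ is at most $\alpha$, so assume $\alpha>0$. Split its singular values at $\sqrt{2\vartheta_0}$. By Lemma 3.2 and (2), the small part has seminorm at most $\sqrt{2\vartheta_0pq}\le\sqrt2\,\varepsilon$. The large part $X$ has $\|X\|_{\rm F}^2\le k\varepsilon^2/q$ by (3). Thus

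$$\|X\|_*\le\min\{k^{-1/2},b\sqrt\alpha/k\}\,\|X\|_{\rm F}=\sqrt{q/k}\,\|X\|_{\rm F}\le\varepsilon.$$

We conclude that $\operatorname{dist}(\mathcal E_{\widehat V},\mathcal E_V)\le11\varepsilon$ with probability at least $1-\delta$. This holds for every dilation $V$, so Fact 2.2 applies. Replacing $\varepsilon$ by $\varepsilon/11$ changes (1) by a constant factor. ∎

### 3.3 Proof of Lemma 3.1

**The algorithm.** Put $\theta_\ell=\vartheta_\ell/8$, $\theta_*=1$ and $\rho=(1-\theta_0)/(1+\theta_0)$. For $\theta>0$ let

$$\varphi_\theta(z)=\frac{\theta(1+z)}{1+\theta-(1-\theta)z}.$$

With $\ell$ ranging over $\{0,\dots,J,*\}$, define

$$u(M)=\det(I-\rho M)^{-D},\qquad w(M)=\prod_\ell\det\varphi_{\theta_\ell}(M)^{t_\ell},\qquad f=uw,\qquad n_0=d\sum_\ell\frac{t_\ell}{\theta_\ell}.$$

Expand $f=\sum_mf_m$ into homogeneous parts. Each $f_m$ is a real combination of Schur polynomials. The $f_m$ are orthogonal, because Haar measure is invariant under a global phase. The algorithm has three steps.

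1. Draw $m$ with probability $\|f_m\|^2/\|f\|^2$.
2. If $m>n:=\lceil7n_0+L/\theta_0\rceil$, abort.
3. Otherwise run the estimator of Fact 2.3 for $f_m$.

The value of $n$ is within the claimed bound. Without step 2, the output density at $M=V^\dagger\widehat V$ would be

$$\frac{\sum_m|f_m(M)|^2}{\|f\|^2}=\int_0^{2\pi}\frac{|f(e^{\mathrm i\gamma}M)|^2}{\|f\|^2}\frac{d\gamma}{2\pi}.$$

So the output would be a random phase multiple of an isometry $\widetilde V$ with density $|f(V^\dagger\widetilde V)|^2/\|f\|^2$. We show that step 2 aborts with probability at most $\delta/4$, and that $\widetilde V$ violates (3) with probability at most $\delta/2$.

**Cayley coordinates.** Choose a basis with $V=\binom I0$, and write $\widetilde V=\binom MK$. Outside a null set, define

$$A=(I-M)(I+M)^{-1},\qquad C=K(I+M)^{-1}.$$

By Lemma 3.4 below, $A=C^\dagger C+\mathrm iH$ with $H$ Hermitian, and Haar measure is proportional to $|\det(I+A)|^{-2D}\,dH\,dC$. Direct substitution gives

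$$\varphi_\theta(M)=\theta(\theta+A)^{-1},\qquad I-\rho M=(1+\rho)(\theta_0+A)(I+A)^{-1}.$$

Therefore the coordinates of $\widetilde V$ have probability density

$$\nu(H,C)\propto|\det(\theta_0+A)|^{-2D}\prod_\ell|\det(\theta_\ell+A)|^{-2t_\ell}.\tag{4}$$

**Bounding the abort probability.** Put $R=1+\theta_0$. For $\theta_0\le\theta\le1$, the Taylor coefficients of $\varphi_\theta$ are nonnegative. So for $|z|\le1$,

$$|\varphi_\theta(Rz)|\le\varphi_\theta(R)\le\frac{1+\theta_0/2}{1-\theta_0/(2\theta)}\le e^{3\theta_0/(2\theta)},\qquad\Big|\frac{1-\rho z}{1-R\rho z}\Big|=\Big|1+\frac{\theta_0\rho z}{1-(1-\theta_0)z}\Big|\le2.$$

Applying these bounds to the eigenvalues of $M$ gives

$$\sum_mR^{2m}\|f_m\|^2=\|f(R\,\cdot)\|^2\le4^{dD}e^{3\theta_0n_0}\|u\|^2.$$

Next we bound $\|f\|$ from below. Under Haar measure reweighted by $|u|^2/\|u\|^2$, the coordinates have density proportional to $|\det(\theta_0+A)|^{-2D}$. By scaling, $A$ is then distributed as $\theta_0A'$, where $A'$ is the Cayley transform of the upper block $M'$ of a Haar isometry. In these terms,

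$$w=\prod_\ell\det\varphi_{\theta_\ell/\theta_0}(M')^{t_\ell}.$$

This function is holomorphic in $M'$ near the closed unit ball. By phase invariance, its mean equals its value at $M'=0$, which is

$$\prod_\ell(1+\theta_0/\theta_\ell)^{-dt_\ell}\ge e^{-\theta_0n_0}.$$

Cauchy–Schwarz now gives $\|f\|^2\ge e^{-2\theta_0n_0}\|u\|^2$. Since $dD\le\theta_0n_0$ and $R^2\ge e^{\theta_0}$, Markov's inequality yields

$$\mathbb P[m>n]\le e^{-\theta_0n+7\theta_0n_0}\le e^{-L}=\delta/4.$$

**Bounding the error.** For $0\le\ell\le J$, let $N_\ell=\#\{i:s_i(A)>4\theta_\ell\}$. Let $\Sigma$ be the sum of those $s_i(K)^2$ that exceed $2\vartheta_0$, and put

$$Z=\sum_{\ell=0}^Jt_\ell N_\ell+t_*\Sigma.$$

We have $\Delta_{\rm in}=M-I=-2A(I+A)^{-1}$ and $\operatorname{Re}A\succeq0$, so $s_i(\Delta_{\rm in})\le2s_i(A)$. Also, $\Delta_{\rm out}$ has the singular values of $K$. Thus the left side of (3) is at most $Z$. It suffices to prove $\mathbb Ee^{Z/5}\le2$, since then $\mathbb P[Z>5L]\le\delta/2$.

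From $K^\dagger K=I-M^\dagger M\preceq2\operatorname{Re}(I-M)$ we get $s_i(K)^2\le2s_i(I-M)$. So $\Sigma$ has at most $N_0$ terms. Let $\mathcal Y\subseteq\mathbb C^d$ be spanned by

- the left singular vectors of $A$ counted by $N_0$, and
- the right singular vectors of $K$ that contribute to $\Sigma$.

Then $\dim\mathcal Y\le2N_0$, and $Z=0$ if $\mathcal Y=0$.

Fix $j\ge1$. The rank-$j$ projectors have a $\frac18$-net in operator norm of size at most $33^{2dj}$, obtained from a $\frac1{16}$-net of $d\times j$ isometries. For $P$ in this net, let $\Omega_P$ be the event that $\dim\mathcal Y=j$ and the projector onto $\mathcal Y$ is within $\frac18$ of $P$.

Put $S=I-P+P/\sqrt2$. The linear map $(H,C)\mapsto(SHS,CS)$ sends $A$ to $SAS$ and has Jacobian $(\det S)^{2d+2\alpha}=2^{-jD}$. Let $G=\theta(\theta+A)^{-1}$, and let $G_P$ be its compression to $\operatorname{im}P$. Since $S^{-2}=I+P$,

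$$\frac{\det(\theta+SAS)}{\det(\theta+A)}=\det\frac{I+G_P}2.\tag{5}$$

The matrix $2G-I=(\theta-A)(\theta+A)^{-1}$ is a contraction, hence so are $G$ and $I-G$. In particular, (5) has modulus at most $1$ for every $\theta>0$. On $\Omega_P$ we can say more.

*The case $\theta=\theta_\ell$ with $\ell\le J$.* Let $y$ lie in the span of the left singular vectors counted by $N_\ell$. Then $y\in\mathcal Y$, and $y=Ax$ with $\|x\|\le\|y\|/(4\theta)$. So $\|Gy\|=\theta\|(I-G)x\|\le\|y\|/4$. Since $\|Py-y\|\le\|y\|/8$, we get

$$\|GPy\|\le\tfrac38\|y\|\le\tfrac12\|Py\|.$$

Hence $G_P$ has at least $N_\ell$ singular values that are at most $\frac12$. The modulus of (5) is at most $\prod_i\frac{1+s_i(G_P)}2\le(3/4)^{N_\ell}$.

*The case $\theta=1$.* Here $G=(I+M)/2$, so (5) equals $\det X$, where $X=(3I+M_P)/4$ and $M_P$ is the compression of $M$. By convexity,

$$\|X\|_{\rm F}^2\le\tfrac34j+\tfrac14\|MP\|_{\rm F}^2=j-\tfrac14\|KP\|_{\rm F}^2\le j-\tfrac7{32}\Sigma.$$

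Thus $|\det X|^2\le\exp(\|X\|_{\rm F}^2-j)\le e^{-7\Sigma/32}$.

Insert these bounds into (4). We have $\log\frac{16}9>\frac15+\frac38$, $\frac7{32}>\frac15$ and $\frac38t_0N_0\ge9jD$. Therefore, on $\Omega_P$,

$$\nu(SHS,CS)\ge e^{Z/5+9jD}\,\nu(H,C).$$

The left side integrates to $2^{jD}$ over the whole space. Summing over the net,

$$\mathbb E\big[e^{Z/5}\mathbb 1_{\dim\mathcal Y=j}\big]\le(2\cdot33^2)^{jD}e^{-9jD}\le e^{-j}.$$

Hence $\mathbb Ee^{Z/5}\le1+\sum_{j\ge1}e^{-j}<2$. ∎

#### 3.3.1 Technical lemma

The following is classical [Hua63, KW65]. We include the computation.

**Lemma 3.4.** *The Cayley coordinates identify the isometries for which $I+M$ is invertible with all pairs $(H,C)$, where $H$ is Hermitian, $C\in\mathbb C^{\alpha\times d}$ and $A=C^\dagger C+\mathrm iH$. In these coordinates Haar measure is proportional to $|\det(I+A)|^{-2D}\,dH\,dC$.*

*Proof.* For arbitrary $(M,K)$, put $X=(I+M)^{-1}=(I+A)/2$ and $Y=I-M^\dagger M-K^\dagger K$. Then

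$$\operatorname{Re}A-C^\dagger C=X^\dagger YX.$$

The inverse of the coordinate map is $M=2(I+A)^{-1}-I$, $K=2C(I+A)^{-1}$. This proves the first claim.

Haar measure is the limit, as $\epsilon\to0$, of normalized Lebesgue measure on the invariant shell $\{\|Y\|_{\rm op}\le\epsilon\}$. The map $(M,K)\mapsto(A,C)$ is holomorphic with a block triangular derivative. Its real Jacobian is proportional to $|\det X|^{4d+2\alpha}$. Over a fixed $(H,C)$, the section of the shell in the variable $\operatorname{Re}A$ has volume asymptotically proportional to $\epsilon^{d^2}|\det X|^{2d}$. The limiting density is thus proportional to $|\det X|^{2d-4d-2\alpha}=|\det X|^{-2D}$. ∎

## 4 Hardness of discrimination at high confidence

In this section, $n$ is the number of queries of any tomography algorithm with error $\varepsilon$ and failure probability $\delta$. Note that $\log\frac{1-\delta}\delta\gtrsim L$.

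**Lemma 4.1** (Holomorphic disc). *Let $V(\zeta)$ be a matrix function holomorphic near the closed unit disc, with $V(0)=\rho V_0$ for an isometry $V_0$ and $0<\rho<1$. Suppose that for all $|\zeta|=1$, $V(\zeta)$ is an isometry and $\operatorname{dist}(\mathcal E_{V(\zeta)},\mathcal E_{V_0})>2\varepsilon$. Then $n\gtrsim L/\log(1/\rho)$.*

*Proof.* Apply Fact 2.1 to the event that the output is within $\varepsilon$ of $\mathcal E_{V_0}$. The subharmonic function $\|\Psi(V(\zeta))\|^2$ is at most $\delta$ on the circle. At the center it equals $\rho^{2n}\|\Psi(V_0)\|^2\ge\rho^{2n}(1-\delta)$. So $\rho^{2n}(1-\delta)\le\delta$. ∎

For the next lemma, fix an isometry $V_0$, a number $0<\theta\le\frac12$, and disjoint sets $I_1,\dots,I_N$ of column indices. For each $a$, fix orthonormal vectors $(y_i)_{i\in I_a}$ orthogonal to $\operatorname{im}V_0$. Let $V_z$ be $V_0$ with each column $i\in\bigcup_aI_a$ multiplied by a phase $z_i$. Obtain $V_{a,z,\zeta}$ from $V_z$ by replacing each column $i\in I_a$ with

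$$\sqrt{1-\theta^2}\,V_z|i\rangle+\zeta\theta y_i.$$

This is an isometry when $|\zeta|=1$.

**Lemma 4.2** (Masked rotations). *If $\operatorname{dist}(\mathcal E_{V_{a,z,\zeta}},\mathcal E_{V_{z'}})>2\varepsilon$ for all $a,z,z'$ and all $|\zeta|=1$, then $n\gtrsim NL/\theta^2$.*

*Proof.* Apply Fact 2.1 to the event that the output is within $\varepsilon$ of some $\mathcal E_{V_z}$. Expand $\Psi(V_z)=\sum_\mu\Psi_\mu z^\mu$ over nonnegative multi-indices of total degree at most $n$. Averaging over $z$ gives $\sum_\mu\|\Psi_\mu\|^2\ge1-\delta$.

The maximum principle in $\zeta$ gives $\|\Psi(V_{a,z,0})\|^2\le\delta$. Averaging this over $z$,

$$\sum_\mu\|\Psi_\mu\|^2(1-\theta^2)^{\mu(I_a)}\le\delta,\qquad\text{where }\mu(I_a)=\sum_{i\in I_a}\mu_i.$$

Now average over $a$, using convexity and $\sum_a\mu(I_a)\le n$. We obtain $(1-\delta)(1-\theta^2)^{n/N}\le\delta$. ∎

## 5 Hard families of quantum channels

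### 5.1 Separation on spread inputs

**Lemma 5.1.** *Let $V=(F\ \ W)$ and $V'=(F\ \ W')$ be isometries with $\operatorname{tr}_{\rm B}FF^\dagger\succeq\frac{d_2}8I$. Let $T$ have the shape of $W$, with $\operatorname{rank}T\le k$ and $\|T\|_{\rm F}^2\le k$. For the trace norm, assume also that $\operatorname{tr}_{\rm B}TT^\dagger\preceq d_2I$. Then*

$$\operatorname{dist}(\mathcal E_V,\mathcal E_{V'})\ge\frac{|\operatorname{tr}T^\dagger(W-W')|}{12k}.$$

*Proof.* *Trace norm.* Write $T=\sum_i|u_i\rangle\langle x_i|$ with at most $k$ orthonormal vectors $x_i$. Put $\Lambda=\operatorname{tr}_{\rm B}FF^\dagger$ and $\sigma=\operatorname{tr}_{\rm B}TT^\dagger$. Let $S$ range over the $d_2^2$ Weyl unitaries on $\mathcal H_{\rm B}$, so that

$$\sum_SSXS^\dagger=\sum_SS^\dagger XS=d_2\,I_{\rm B}\otimes\operatorname{tr}_{\rm B}X.$$

With orthonormal reference labels $|i\rangle$ and $|i,S\rangle$, define

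$$\psi_1=\frac1{\sqrt{2k}}\sum_i|x_i\rangle|i\rangle,\qquad\psi_0=\frac1{8\sqrt k}\sum_{i,S}F^\dagger(S\otimes\Lambda^{-1})|u_i\rangle\,|i,S\rangle.$$

These lie in the domains of $W$ and $F$ respectively, tensored with the reference.

The input marginal of $\psi_1$ is at most $I/k$ and has trace at most $\frac12$. The input marginal of $\psi_0$ is

$$\frac{d_2}{64k}F^\dagger(I_{\rm B}\otimes\Lambda^{-1}\sigma\Lambda^{-1})F\preceq\frac Ik,$$

and its trace is $\frac{d_2}{64k}\operatorname{tr}(\Lambda^{-1}\sigma)\le\frac18$. The two marginals have orthogonal supports, so their sum $\rho_0$ satisfies $\rho_0\preceq I/k$ and $\operatorname{tr}\rho_0<1$. Since $d\ge k$, we can add a third component with new reference labels and marginal $t(I/k-\rho_0)$, for a suitable $t\le1$, to get a normalized $k$-spread state $\psi$.

The operator $O=d_2^{-1}\sum_{i,S}S^\dagger\otimes|i\rangle\langle i,S|$ acts on the output and the reference. It is a contraction because $OO^\dagger$ is a projector. The twirl identity gives

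$$OF\psi_0=\frac1{8\sqrt k}\sum_i|u_i\rangle|i\rangle.\tag{6}$$

The expectation of $O$ in $(\mathcal E_V\otimes\mathcal I)(\psi)$ is therefore

$$\langle W\psi_1|OF\psi_0\rangle=\frac{\operatorname{tr}W^\dagger T}{8\sqrt2\,k}.$$

The same holds for $V'$ with $W'$ in place of $W$. Subtracting proves the claim.

*Bures distance.* Let $Y$ be the projector onto $(\ker T)^\perp$. The matrix $WY$ satisfies all three hypotheses on $T$. Build $\psi$ and $O$ from it, so that (6) reads $OF\psi_0=W\psi_1/(4\sqrt2)$.

Put $\beta=\operatorname{dist}(\mathcal E_V,\mathcal E_{V'})$. Uhlmann's theorem gives a unitary $U$ on $\mathcal H_{\rm anc}$ with $\|(UV-V')\psi\|\le\beta$. Since the reference labels are orthogonal,

$$\|(U-I)F\psi_0\|\le\beta,\qquad\|(UW-W')\psi_1\|\le\beta.$$

As $O$ commutes with $U$, the first inequality gives $\|(U-I)W\psi_1\|\le4\sqrt2\,\beta$. Hence

$$\|(W-W')Y\|_{\rm F}=\sqrt{2k}\,\|(W-W')\psi_1\|\le(8+\sqrt2)\sqrt k\,\beta.$$

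Cauchy–Schwarz with $T=TY$ finishes the proof. ∎

### 5.2 Construction

**Lemma 5.2.** *Suppose $\alpha\le D/12$. There are an integer $d'\ge D/12$, an isometry $F$ on $\mathbb C^{d-d'}$, and an orthonormal basis $v_1,\dots,v_{d'+\alpha}$ of $(\operatorname{im}F)^\perp$ with the following property.*

*Let $V=(F\ \ W)$ and $V'=(F\ \ W')$ be isometries. Let $I$ consist of $j\le k$ consecutive indices, and let $(x_i)_{i\in I}$ be orthonormal in $\mathbb C^{d'}$. Then*

$$\operatorname{dist}(\mathcal E_V,\mathcal E_{V'})\ge\frac{\min\{b,\sqrt{k/j}\}}{21k}\sum_{i\in I}|\langle v_i|(W-W')|x_i\rangle|.\tag{7}$$

*Proof.* Put $r_0=\min\{d_2,r\}$, $m=d_2r_0$ and $g=\lfloor r/r_0\rfloor$. Then $gm\ge D/2$. Choose $g$ orthogonal subspaces of $\mathcal H_{\rm anc}$ of dimension $r_0$. The tensor product of each with $\mathcal H_{\rm B}$ is called a block. A block has the orthonormal basis

$$r_0^{-1/2}\sum_{t=0}^{r_0-1}e^{2\pi\mathrm ict/r_0}|t+a\bmod d_2\rangle|t\rangle,\qquad 0\le a<d_2,\quad0\le c<r_0.$$

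Each of these vectors has a maximally mixed marginal on its ancilla subspace.

Take $\lfloor m/2\rfloor$ basis vectors from each block, and list them so that $v_i$ belongs to block $i\bmod g$. Their number $D'$ is between $D/6$ and $D/2$. Set $d'=D'-\alpha\ge D/12$, and let $F$ be an isometry onto their orthogonal complement. Then $\operatorname{tr}_{\rm B}FF^\dagger\succeq\frac{d_2}2I$.

Let $T=\kappa\sum_{i\in I}\xi_i|v_i\rangle\langle x_i|$, where $\kappa^2=\frac13\min\{b^2,k/j\}$. Choose the phases $\xi_i$ so that every term of $\operatorname{tr}T^\dagger(W-W')$ is nonnegative. Clearly $\|T\|_{\rm F}^2\le k$.

For the trace norm we have $b^2\le\min\{d_2^2,D\}=m$ and $k\le2gm$. Therefore

$$\|\operatorname{tr}_{\rm B}TT^\dagger\|_{\rm op}\le\frac{\kappa^2(1+j/g)}{r_0}\le\frac{m/3+2m/3}{r_0}=d_2.$$

Lemma 5.1 now gives (7). ∎

## 6 Query lower bounds

**Theorem 6.1.** *For either $k$-spread distance, every sequential algorithm with error $\varepsilon$ and failure probability $\delta$ needs the number of queries in (1).*

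*Proof.* We bound $n$ from below by each of the four terms of (1).

**The terms $dD/\varepsilon$ and $dDpq/\varepsilon^2$.** Both distances are at least half the Choi trace norm distance. So Fact 2.4 gives the first term, and also the second when $\alpha\ge d/3$. The second term vanishes if $\alpha=0$.

Suppose $0<\alpha<d/3$, and put $\eta=4000\varepsilon/\sqrt{pq}$. If $\eta>1/(4\sqrt e)$, then $pq/\varepsilon^2=O(1)$ and the first term dominates. Otherwise use the family of Fact 2.5.

Let $WW^\dagger=P$ and $W'W'^\dagger=Q$ be distinct members of $\mathcal N$, and put $j=\min\{\alpha,k\}$. The matrix $(\Pi-P)W'$ has rank at most $\alpha$ and trace norm at least $\alpha\eta/5$. Let $T_0$ be the partial isometry formed from its top $j$ singular pairs, omitting zero singular values. Then

$$T_0^\dagger W=0,\qquad\operatorname{tr}T_0^\dagger W'\ge j\eta/5.$$

Take $T=\frac1{30}\min\{b,\sqrt{k/j}\}\,T_0$, so that $\|T\|_{\rm F}^2\le k$. For the trace norm, Fact 2.5(1) and $k\alpha/j\le D$ give

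$$\|\operatorname{tr}_{\rm B}TT^\dagger\|_{\rm op}\le\frac12\Big(\frac{k\alpha}{jr}+\frac{b^2}{d_2}\Big)\le d_2.$$

By Lemma 5.1, the two channels are at distance at least $\eta\sqrt{pq}/1800>2\varepsilon$. Tomography therefore identifies $P$, and $n\gtrsim dD/\eta^2\gtrsim dDpq/\varepsilon^2$.

**The confidence terms when $\alpha>D/12$.** By (2), it suffices to show $n\gtrsim dL/(k\varepsilon^2)$. The product basis contains $r\lfloor d_2/2\rfloor\ge D/3$ disjoint pairs of the form $|2t-1\rangle|c\rangle,\ |2t\rangle|c\rangle$. Choose

$$m=\min\{d,\alpha,r\lfloor d_2/2\rfloor\}\ge d/12$$

of these pairs. For $i\le m$, let column $i$ of $V_0$ be the first vector of pair $i$, and let $y_i$ be the second. Fill the other $d-m$ columns with unused basis vectors, which is possible because $m\le\alpha$.

Put $j=\min\{k,m\}\ge k/12$. Choose $N=\lfloor m/j\rfloor\ge d/(24k)$ disjoint sets $I_a\subseteq[m]$ of size $j$.

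On an input $|i\rangle$ with $i\in I_a$, the channels of $V_{a,z,\zeta}$ and $V_{z'}$ output pure states at trace norm distance $2\theta$. Use an input that is maximally entangled on $k$ basis vectors including those of $I_a$, and dephase the reference. This shows that the trace norm distance is at least $2\theta j/k$. Hence $\operatorname{dist}\ge\theta/12$ for both distances, and Lemma 4.2 with $\theta=25\varepsilon$ gives the claim.

From now on, assume $\alpha\le D/12$ and take $V_0=(F\ \ v_1\cdots v_{d'})$ from Lemma 5.2.

**The term $dLh/k$.** For $0<\eta\le1/16$, put

$$\rho=\frac{1-\eta}{1+\eta},\qquad\Phi(\zeta)=\frac{\rho+\zeta}{1+\rho\zeta}.$$

Then $\log(1/\rho)\le3\eta$. Moreover, $\Phi(e^{\mathrm i(\pi-\beta)})=e^{\mathrm i\gamma}$ with $\tan(\gamma/2)=\eta\cot(\beta/2)$.

First suppose $d'\ge8$. Let $C\ge1$ be a universal constant fixed below, and set $y=Ck/h$ and $\eta=y/d'$. Taking $\varepsilon_0\le1/(192C)$ ensures $y\le k/192$ and $\eta\le1/16$. With $\omega=e^{2\pi\mathrm i/(d'+1)}$ and $z_i=\Phi(\omega^i\zeta)$, define

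$$V(\zeta)=(z_0F\ \ z_1v_1\ \cdots\ z_{d'}v_{d'}).$$

Then $V(0)=\rho V_0$. For $|\zeta|=1$, the matrix $V(\zeta)/z_0$ is an isometry with reference block $F$, and it defines the same channel as $V(\zeta)$.

Fix such a $\zeta$. By conjugation symmetry, assume $\operatorname{Im}z_0\le0$. Consider the grid points $\omega^i\zeta=e^{\mathrm i(\pi-\beta)}$ with $2\eta\le\beta\le\pi/2$, in order of increasing $\beta$. Their images $z_i=e^{\mathrm i\gamma}$ have $0<\gamma\le\pi/2$. So none of them has index $0$, and their indices are consecutive in $\{1,\dots,d'\}$.

For $l\le d'/8$, the $l$-th such point exists and has $\beta\le2\eta+2\pi l/d'$. For this point,

$$|z_i-z_0|\ge|z_i-1|\ge\tan\frac\gamma2\ge\frac{\pi\eta}{2\beta}\ge\frac y{4(y+l)}.$$

Put $j_1=\min\{k,\lfloor d'/8\rfloor\}\ge k/192$. For each $j\le j_1$, inequality (7) with $x_i=|i\rangle$ gives

$$\operatorname{dist}(\mathcal E_{V(\zeta)},\mathcal E_{V_0})\gtrsim\frac{\min\{b,\sqrt{k/j}\}}k\sum_{l=1}^j\frac y{y+l}.\tag{8}$$

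We choose $j$ according to the size of $y$.

*Case $y\ge k/b^2$.* Take $j=\lfloor y\rfloor$. Then (8) is $\gtrsim\sqrt{y/k}=\sqrt{C/h}\ge\sqrt C\,\varepsilon$.

*Case $y<k/b^2$.* Here $b\varepsilon<1$, since otherwise $y=Ck\varepsilon^2\ge k/b^2$. So $h=(b/\varepsilon)\log(ex)$, where $x=\min\{k/b^2,1/(b\varepsilon)\}\ge1$. Take

$$j=\min\{j_1,\lfloor k/b^2\rfloor\}\ge\frac k{192b^2}.$$

Both $k/b^2$ and $k/(b^2y)=\log(ex)/(Cb\varepsilon)$ are at least $x'=\max\{1,x/C\}$. Hence $j/(y+1)\gtrsim x'$, and

$$\sum_{l=1}^j\frac y{y+l}\ge y\log\Big(1+\frac j{y+1}\Big)\gtrsim y\log(ex')\ge\frac{y\log(ex)}{\log(eC)}.$$

Thus (8) is $\gtrsim C\varepsilon/\log(eC)$.

The hidden constants in the two cases do not depend on $C$. Fix $C$ so large that the distance exceeds $2\varepsilon$ in both. Lemma 4.1 then gives $n\gtrsim L/\eta\gtrsim dLh/k$.

If $d'<8$, then $D<96$, and by (2) we only need $n\gtrsim L/\varepsilon$. Use the same form of $V(\zeta)$ with $z_0=\Phi(\zeta)$, $z_i=\Phi(-\zeta)$ for $i\ge1$, and $\eta=43k\varepsilon$. On the circle,

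$$|z_1-z_0|=\frac{2(1-\rho^2)}{|1-\rho^2\zeta^2|}\ge\eta.$$

Now (7) with $j=1$ and Lemma 4.1 give the bound.

**The term $dLq/(k\varepsilon^2)$.** We may assume $\alpha\ge1$. Put

$$j=\min\{\alpha,\lfloor k/b^2\rfloor\},\qquad\theta=\frac{43k\varepsilon}{bj}.$$

Then $q\le2jb^2/k$. If $\theta>\frac12$, then $q<172\,b\varepsilon$. So $q/\varepsilon^2\le172h$ by (2), and the previous term dominates.

Otherwise, note that $j\le\alpha\le d'$. Choose $N=\lfloor d'/j\rfloor$ disjoint sets of $j$ columns among the last $d'$ columns of $V_0$. For each set, use $v_{d'+1},\dots,v_{d'+j}$ as the vectors $y_i$. Applying (7) to these vectors gives

$$\operatorname{dist}(\mathcal E_{V_{a,z,\zeta}},\mathcal E_{V_{z'}})\ge\frac{bj\theta}{21k}>2\varepsilon.$$

By Lemma 4.2,

$$n\gtrsim\frac{dL}j\cdot\frac{b^2j^2}{k^2\varepsilon^2}\gtrsim\frac{dLq}{k\varepsilon^2}.$$

This completes the proof. ∎

## AI Disclosure

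This paper, including its proofs, was written by an AI system.
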